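# Second-Order Asymptotics of Overfitting with (PAC) Bayesian Prediction in Noisy Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the PAC-Bayes rule that trades the entropy of the training error against $\lambda$ times the KL divergence to a prior. Zhu, Ohannessian and Srebro showed that its worst-case agnostic error converges to a tempering function $\ell_\lambda(L^*)$ of the competitor's error $L^*$, and exceeds it by at most $O(\sqrt{\log^3 m/m})$ on $m$ samples. We determine the next term, which is negative. For every $\lambda>1$ the worst-case error is
$$\ell_\lambda(L^*)-\ell_\lambda'(L^*)\sqrt{L^*(1-L^*)\,\tfrac{\ln m}{m}}+O(m^{-1/2}).$$
The correction has the same sign and order at $\lambda=1$, and is of smaller order for $\lambda<1$. We also show that the worst-case excess error has exact order $\min\{1,1/\lambda+\lambda K/m\}$ against competitors of complexity $K$. Uniform consistency therefore holds if and only if $1\ll\lambda\ll m$. All results also hold for the profile and full Bayesian posteriors when the noise level is restricted to $[0,1/2]$, and the upper bounds fail without this restriction. This answers the open question of that paper.

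## 1 Introduction

In agnostic binary classification, a learner receives a sample $S$ of $m$ independent labeled examples from an arbitrary source $\mathcal D$. Given a prior $\Pi$ over predictors, it can return the randomized predictor
$$\hat Q_\lambda(S)=\operatorname*{arg\,min}_{Q:\,L_S(Q)\le 1/2}\; mH(L_S(Q))+\lambda\,\mathsf{KL}(Q\Vert\Pi).\tag{1}$$
Here $L_S(Q)$ is the average training error under $Q$, and $H$ is the binary entropy. This is a continuous counterpart of two-part-code Minimum Description Length (MDL). At $\lambda=1$ it is an empirical Bayes posterior.

Such rules overfit. Grünwald and Langford (2007) showed that MDL and Bayesian classification can be inconsistent under misspecification. Building on Manoj and Srebro (2023), Zhu and Srebro (2025) computed the worst-case limiting error $\ell_\lambda(L^*)$ of MDL against a competitor of error $L^*$. Zhu, Ohannessian and Srebro (2026), henceforth ZOS, proved that (1) has the same limit. For fixed $\lambda$, $L^*$ and competitor complexity, their main upper bound reads
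$$\mathbb E\,L_{\mathcal D}(\hat Q_\lambda)\le \ell_\lambda(L^*)+O\Big(\sqrt{\log^3 m/m}\Big).\tag{2}$$
They also proved consistency for $1\ll\lambda\ll m/\log m$. To our knowledge these are the best available guarantees. They leave two questions.

- **(a)** How fast, and from which side, does the worst-case error approach its limit? Where does consistency end?
- **(b)** Do the upper bounds extend to the profile posterior and the full Bayesian posterior? ZOS pose this as an open problem in their Section 6.

We obtain the following answers.

- We reduce the remainder in (2) to $O(\log m/m)$, with explicit constants (Theorem 3.1).
- Our main result gives the second-order term, including its constant, for every $\lambda>1$, and shows a phase transition at $\lambda=1$ (Theorem 3.2).
- We find the order of the worst-case excess error jointly in $\lambda$, $m$ and the competitor's complexity, with no logarithmic gap (Theorem 3.3).
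- We prove these results for all three posteriors, and show why the Bayesian noise level must be restricted (Section 4).

Section 2 fixes notation, Sections 3 and 4 state the results, and Section 5 explains the arguments. The appendices contain the full proofs.

## 2 Formal Setup

For a predictor $h:\mathcal X\to\{0,1\}$, let $L(h)=L_{\mathcal D}(h)$ and $L_S(h)$ be its population and training zero-one errors. For a distribution $Q$ over predictors, $L(Q)$ and $L_S(Q)$ are their averages. We assume that $h(x)$ is jointly measurable and that ties are broken measurably.

We use natural logarithms, which changes neither (1) nor $\ell_\lambda$. We write $\mathsf{kl}$ for the divergence between Bernoulli distributions, and set $\bar H(p)=H(p\wedge\frac12)$ and $n=m/\lambda$.

The **three rules** are the PAC-Bayes rule (1), whose output is arbitrary if no minimizer exists, and
$$d\hat Q^{\rm prof}_\lambda(h)\propto e^{-n\bar H(L_S(h))}\,d\Pi(h),\qquad d\hat Q^{\rm Bayes}_\lambda(h)\propto v(L_S(h))\,d\Pi(h),$$
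where
$$v(p)=\int_0^{1/2}\eta^{mp}(1-\eta)^{m(1-p)}\big(\eta^\lambda+(1-\eta)^\lambda\big)^{-m/\lambda}\,d\eta .\tag{3}$$
The last factor in (3) is the prior that ZOS place on the noise level $\eta$. It is uniform at $\lambda=1$. The profile posterior maximizes the same integrand over $\eta\in[0,\frac12]$.

Let $\mathcal M(L^*,K)$ be the set of instances $(\Pi,\mathcal D)$ that admit a competitor $Q^*$ with $L(Q^*)=L^*$ and $\mathsf{KL}(Q^*\Vert\Pi)\le K$. ZOS take $K$ to be 10 bits.

**Definition 2.1 (Worst-case error).** For a learning rule $\hat Q$,
$$W_m=\sup_{(\Pi,\mathcal D)\in\mathcal M(L^*,K)}\ \mathbb E_{S\sim\mathcal D^m}\,L(\hat Q(S)).$$

## 3 The Worst-Case Error Beyond Its Limit

For $\lambda>1$, put $\alpha=\lambda/(\lambda-1)$ and let $H_\alpha(q)=\frac1{1-\alpha}\ln(q^\alpha+(1-q)^\alpha)$ be the Rényi entropy. For $p\in[0,\frac12]$, the tempering function of Zhu and Srebro can be written as
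$$\ell_\lambda(p)=\begin{cases}1-e^{-H(p)/\lambda},&0<\lambda\le1,\\ H_\alpha^{-1}(H(p))\in[0,\frac12],&\lambda>1.\end{cases}$$
Indeed, identity (8) below shows that their function $U_\lambda$ equals $H_\alpha$.

We begin with a finite-sample guarantee. Set
$$M=\begin{cases}m+1&\text{for }\hat Q_\lambda,\\ 1&\text{for }\hat Q_\lambda^{\rm prof},\\ 2(m+1)(em)^{1/\lambda}&\text{for }\hat Q_\lambda^{\rm Bayes}.\end{cases}\tag{4}$$

**Theorem 3.1 (Finite-Sample Upper Bound).** For each of the three rules, and all $\lambda>0$, $L^*\in[0,\frac12)$, $K\ge0$ and $m\ge2$,
$$W_m\le\ell_\lambda(L^*)+\frac{8\max\{1,\lambda\}}{(1-2L^*)^2}\cdot\frac{K+\ln\big(M(m+3)\big)+2}{m}.$$

This removes the term $\sqrt{\log^3m/m}$ from Theorem 3.1 of ZOS. For $\lambda\le1$ their statement has no factor depending on $L^*$, so in that range the comparison is for $L^*$ bounded away from $\frac12$.

The fluctuations of the competitor's training error do affect $W_m$, but they lower it. From now on write
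$$\ell^*=\ell_\lambda(L^*),\qquad\sigma=\sqrt{L^*(1-L^*)},\qquad\tau=\sqrt{\ln m/m}.$$

**Theorem 3.2 (Second-Order Term).** Fix $\lambda>0$, $L^*\in(0,\frac12)$ and $K>0$. For each of the three rules, the following hold as $m\to\infty$.

1. If $\lambda>1$, then
$$W_m=\ell^*-\sigma\,\ell_\lambda'(L^*)\,\tau+O(m^{-1/2}).$$
2. If $\lambda=1$, then $\ell^*-W_m=\Theta(\tau)$. More precisely,
$$c_*\tau-O(m^{-1/2})\le\ell^*-W_m\le\sigma\,\ell_1'(L^*)\,\tau+O(m^{-1/2}),$$
where
$$c_*=2\sigma(1-\ell^*)\Big[\operatorname{arsinh}\frac{1-2L^*}{2\sigma}-\operatorname{arsinh}\frac{\sqrt{1-2\ell^*}}{2\sigma}\Big]>0.$$
3. If $\lambda<1$, then $\ell^*-o(\tau)\le W_m\le\ell^*+O(\ln m/m)$.

Thus the correction of order $\tau$ is present exactly when $\lambda\ge1$.

**Corollary 3.2.1.** For each of the three rules, $\lim_m W_m=\ell^*$. The supremum over fixed instances of the limiting expected error is also $\ell^*$. If $\lambda\ge1$ and $m\ge m_0(\lambda,L^*,K)$, then every instance in $\mathcal M(L^*,K)$ satisfies $\mathbb E\,L(\hat Q)<\ell^*$, with no remainder.

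We next let $\lambda$ and $K$ vary with $m$.

**Theorem 3.3 (Order of the Excess Error).** For each $L^*\in(0,\frac12)$ there are $c,C,m_0>0$, depending only on $L^*$, with the following property. For each of the three rules and all $m\ge m_0$, $\lambda>0$ and $K\ge1$,
$$c\,\varepsilon\le W_m-L^*\le C\,\varepsilon,\qquad\text{where }\ \varepsilon=\min\Big\{1,\frac1\lambda+\frac{\lambda K}m\Big\}.$$

**Corollary 3.3.1.** For fixed $K\ge1$, we have $W_m\to L^*$ if and only if $\lambda_m\to\infty$ and $\lambda_m=o(m)$. The best possible rate is $\Theta(\sqrt{K/m})$, attained at $\lambda\asymp\sqrt{m/K}$.

This settles the range between $m/\log m$ and $10m$, which Corollary 3.4.1 and Theorem 3.5 of ZOS do not cover.

## 4 PAC-Bayes, the Profile Posterior and the Full Bayesian Posterior

Define
$$w_h=e^{-n\bar H(L_S(h))},\qquad Z_A=\int_Aw_h\,d\Pi(h),\qquad Z=\int w_h\,d\Pi(h).$$

**Definition 4.1 (Domination).** A rule $\hat Q$ is *$M$-dominated* if $d\hat Q/d\Pi\le Mw_h/Z$ on every sample with $Z>M2^{-n}$.

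**Theorem 4.1.** For $m\ge2$, the three rules are $M$-dominated with $M$ as in (4).

The proof is in Appendix D. Domination is the only property of the rules used in Theorems 3.1 and 3.2. In particular, Theorem 3.2 holds for every rule that is dominated with $M$ polynomial in $m$.

**The restriction $\eta\le\frac12$ is needed.** ZOS do not impose it on their profile and Bayesian posteriors, whose weights are then symmetric under $L_S(h)\mapsto1-L_S(h)$. Let $\Pi$ put mass $e^{-K}$ on a predictor $h_0$ of error $L^*$, and the rest on a predictor that is always wrong. The latter is weighted like a perfect predictor. For fixed $\lambda$, the weight of $h_0$ is exponentially smaller with probability tending to one, so the error tends to $1$.

Imposing $L_S(Q)\le\frac12$ in the variational form of the profile posterior does not repair this. If $a$ is the mass on the wrong predictor, that objective is $m(1-a)H(L_S(h_0))+O(1)$. The constraint becomes asymptotically tight, and the error tends to $\frac12$. Both limits exceed $\ell^*$ when $\lambda\ge1$.

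Question (b) therefore has a negative answer for unrestricted $\eta$, and a positive answer for $\eta\le\frac12$.

## 5 Overview of the Upper and Lower Bound Proofs

### 5.1 Upper Bounds

Adapting the variational function of Zhu and Srebro, define
$$\Phi(p,q)=\bar H(p)+\lambda\,\mathsf{kl}(p\Vert q),\qquad T(q)=\min_{p\in[0,1]}\Phi(p,q).$$
It satisfies $T(\ell_\lambda(p))=H(p)$. Our first lemma controls a single draw from the posterior, by the exponential-moment method of Zhang (2006) and Catoni (2007).

**Lemma 5.1.** Let $\hat Q$ be $M$-dominated, draw $h\sim\hat Q(S)$, and set $\xi=nT(L(h))+\ln Z$. Then $\mathbb E\,\xi_+\le\ln(M(m+3))$, and
$$T(L(h))\le\bar H(L_S(Q^*))+(K+\xi_+)/n.\tag{5}$$

We prove that $\ell_\lambda$ is concave. This lets us average over $L_S(Q^*)$ without paying for its deviation from $L^*$, and gives Theorem 3.1.

The negative correction needs a further idea. Let $\lambda\ge1$ and $\delta=(\ln m)^{-2}$. Let $G=\{h:L_{\mathcal D}(h)\ge\ell^*-\delta\}$ be the set of predictors whose error is nearly $\ell^*$ or larger. We measure their total weight by
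$$Y(S)=y_0+\int_G\omega(mL_S(h))\,d\Pi(h),\qquad\omega(j)=\binom m{j\wedge\lfloor m/2\rfloor}^{-1/\lambda},\qquad y_0=e^{-n(H(L^*)+\delta)}.$$
The standard bounds $e^{mH(j/m)}/(m+1)\le\binom mj\le e^{mH(j/m)}$ give $w_h\le\omega(mL_S(h))\le(m+1)w_h$. Hence
$$Z_G\le Y\le y_0+(m+1)Z.\tag{6}$$

**Lemma 5.2 (Resampling).** Keep the function $Y$ fixed, and let $\mathcal D'$ be within total variation distance $\delta$ of $\mathcal D$. Draw $S\sim\mathcal D'^m$, and form $S'$ by redrawing one uniformly chosen example from $\mathcal D'$. For large $m$, uniformly over instances, $X=\ln Y(S')-\ln Y(S)$ satisfies $\mathbb E\cosh X\le1+\kappa$, where
$$\kappa=O(\sqrt\delta)\ \text{ if }\lambda>1,\qquad\kappa=1-2\ell^*+O(\delta)\ \text{ if }\lambda=1.$$

The proof is in the spirit of the cavity method for spin glasses (Talagrand, 2011). For $\lambda>1$, the conclusion is a form of superconcentration (Chatterjee, 2014).

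The lemma says that the weight of the worst predictors cannot follow the fluctuations of the competitor's weight. With probability about $m^{-1/2}$, the competitor's training error is as low as $L^*-\sigma\tau$. Either the bad predictors lose on those samples, or they are heavy enough to beat a competitor of error $L^*-\sigma\tau$ on typical samples too. In the second case their error is at most about $\ell_\lambda(L^*-\sigma\tau)$.

### 5.2 Lower Bounds

> **Comparison with earlier constructions.** Our basic instance has one good predictor and many bad ones with independent errors. It is a continuous version of the instances of Grünwald and Langford and of Zhu and Srebro. For $\lambda<1$ we add a reserve family of slightly better predictors. It can interpolate when the competitor's training error is unusually low, and cannot on typical samples. It therefore defeats a lucky competitor at almost no cost in average error.

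## 6 Summary

For $\lambda>1$ we determined the worst-case error of all three posteriors up to $O(m^{-1/2})$. We showed that the negative correction of order $\sqrt{\ln m/m}$ occurs exactly for $\lambda\ge1$, and found the exact range of uniform consistency.

We have not determined the constant at $\lambda=1$, or the exact order of the correction for $\lambda<1$. Theorem 3.2 is asymptotic, and its proof gives no practical value of $m_0$. It does not cover the MDL point estimate, which need not be dominated.

## Appendix A: Upper Bounds

Throughout the appendices, $\gamma=\frac12-L^*$ and $r=L_S(Q^*)$. Thus $\mathbb Er=L^*$ and $\operatorname{Var}r\le1/(4m)$. We use two standard facts.

- For fixed $h$, $\Pr[L_S(h)=p]\le e^{-m\,\mathsf{kl}(p\Vert L(h))}$. Hence $\mathbb E[w_h\mathbf 1\{L_S(h)=p\}]\le e^{-n\Phi(p,L(h))}$.
- The Gibbs variational principle states that $-\ln\int e^{-f}d\Pi=\min_Q\{\mathbb E_Qf+\mathsf{KL}(Q\Vert\Pi)\}$. When this value is finite, the unique minimizer is $dQ\propto e^{-f}d\Pi$.

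### A.1 The Tempering Function

**Lemma A.1.** The function $T$ increases strictly from $0$ to $\ln2$ and then stays constant, and $T(\ell_\lambda(p))=H(p)$. The function $\ell_\lambda$ is concave on $[0,\frac12]$. For $0<p<\frac12$,
$$T'(\ell_\lambda(p))\ge(\lambda\wedge1)(1-2p).$$

*Proof.* We have $\Phi(q,q)\le\ln2$, and $\Phi(p,q)\ge\ln2$ for $p\ge\frac12$. For $p\le\frac12$ and $0<q<1$, expanding the divergence gives
$$\Phi(p,q)=(1-\lambda)H(p)+\lambda p\ln\tfrac{1-q}q-\lambda\ln(1-q).\tag{7}$$
If $\lambda\le1$, this is concave in $p$. So $T(q)=\min\{-\lambda\ln(1-q),\ln2\}$, and all the claims follow.

Let $\lambda>1$ and $s=s(q)=q^\alpha/(q^\alpha+(1-q)^\alpha)$. Then (7) rearranges to
$$\Phi(p,q)=H_\alpha(q)+(\lambda-1)\,\mathsf{kl}(p\Vert s(q)).\tag{8}$$
For $q\le\frac12$ this gives $T(q)=H_\alpha(q)$. For $q\ge\frac12$ the right side decreases in $p\in[0,\frac12]$, so $T(q)=\ln2$.

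Now let $q=\ell_\lambda(p)$, $u_p=\ln\frac{1-p}p$ and $u_q=\ln\frac{1-q}q$. Put $\mathcal H(u)=H(1/(1+e^u))$. The derivative of $\theta\ln(1+e^{-u_q/\theta})$ in $\theta$ is $\mathcal H(u_q/\theta)$. Integrating gives the free-energy representation of Rényi entropy (see Baez, 2011):
$$\mathcal H(u_p)=H_\alpha(q)=\mathbb E\,\mathcal H(u_q/\theta),\qquad\theta\sim\mathrm{Unif}[1/\alpha,1].$$
As a function of $u^2$, $\mathcal H$ has derivative $-1/(8\cosh^2(u/2))$, so it is decreasing and convex. Since $\theta\le1$ and $\mathbb E\theta^{-2}=\alpha$, Jensen's inequality gives
$$u_q\le u_p\le\sqrt\alpha\,u_q.\tag{9}$$

Direct differentiation yields
$$T'(q)=\lambda\frac{q-s}{q(1-q)},\qquad T''(q)=\lambda\frac{(q-s)^2-(\alpha-1)s(1-s)}{q^2(1-q)^2}.$$
Also $q-s=2\sinh\big((\alpha-1)u_q/2\big)\sqrt{q(1-q)s(1-s)}$. Using $\sinh t\ge t$, $\lambda(\alpha-1)=\alpha$ and (9),
$$-\frac{T''(q)}{T'(q)^2}\le\frac{(\alpha-1)s(1-s)}{\lambda(q-s)^2}\le\frac1{\alpha u_q^2\,q(1-q)}\le\frac1{u_p^2\,p(1-p)}=-\frac{H''(p)}{H'(p)^2}.$$
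Differentiating $T(\ell_\lambda(p))=H(p)$ twice now shows that $\ell_\lambda''\le0$. Finally,
$$T'(q)\ge\lambda\frac{q-s}{q(1-s)}=\lambda(1-e^{-\alpha u_q/\lambda})\ge1-e^{-\alpha u_q}\ge1-e^{-u_p}\ge1-2p.\qquad\square$$

### A.2 The Finite-Sample Bound

*Proof of Lemma 5.1.* Summing over the $m+1$ values of $L_S(h)$ gives $\mathbb Ew_h\le(m+1)e^{-nT(L(h))}$ for each fixed $h$. When $Z\le M2^{-n}$ we have $e^\xi\le M$. Domination therefore gives
$$\mathbb Ee^\xi\le M+M\int e^{nT(L(h))}\,\mathbb Ew_h\,d\Pi(h)\le M(m+2).$$
Hence $\mathbb E\xi_+\le\ln(1+\mathbb Ee^\xi)\le\ln(M(m+3))$. The Gibbs principle and concavity of $\bar H$ give $-\ln Z\le n\bar H(r)+K$, which proves (5). $\square$

*Proof of Theorem 3.1.* Put $x=(K+\xi_+)/n$. Suppose first that $r\le L^*+\gamma/4$ and $x\le\gamma^2/2$. Since $H'\ge2\gamma$ on $(0,L^*+\gamma/2]$, we have $H(r)+x\le H(L^*+\gamma/2)$. Then (5) and Lemma A.1 give $L(h)\le\ell_\lambda(r)+x/((\lambda\wedge1)\gamma)$.

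Otherwise we use $L(h)\le1$. In both cases,
$$L(h)\le\ell_\lambda(r\wedge\tfrac12)+\frac{16(r-L^*)^2}{\gamma^2}+\frac{2x}{(\lambda\wedge1)\gamma^2}.\tag{10}$$
The first term is concave in $r$, so its expectation is at most $\ell_\lambda(L^*)$. The second has expectation at most $4/(m\gamma^2)$. Lemma 5.1 bounds the third. $\square$

In the rest of Appendix A and in Appendix B, $m$ is large. Constants may depend on $\lambda$, $L^*$, $K$ and the polynomial bound on $M$, but not on the instance.

### A.3 Proof of Lemma 5.2

The pair $(S,S')$ is exchangeable, so $\mathbb E\cosh X=\mathbb E[Y(S')/Y(S)]$.

Fix $h\in G$. Write $q=L_{\mathcal D'}(h)\ge\ell^*-2\delta$ and $p=j/m=L_S(h)$. Given $S$, the expected relative change in the weight of $h$ is
$$\Delta_h=p(1-q)\Big(\frac{\omega(j-1)}{\omega(j)}-1\Big)+(1-p)q\Big(\frac{\omega(j+1)}{\omega(j)}-1\Big),$$
where a term with zero coefficient is omitted. Therefore
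$$\mathbb E\cosh X-1=\mathbb E\Big[\frac1{Y(S)}\int_G\omega(mL_S(h))\,\Delta_h\,d\Pi(h)\Big].\tag{11}$$
Since $\omega$ is nonincreasing and $\omega(j-1)/\omega(j)\le m/j$, we always have $\Delta_h\le1$.

**Case $\lambda=1$.** For $j<\lfloor m/2\rfloor$, the two ratios are $(m-j+1)/j$ and $(j+1)/(m-j)$. Hence
$$\Delta_h\le(1-2q)(1-2p)+1/m\le1-2\ell^*+4\delta+1/m,$$
and this also holds for $j=0$. For $j\ge\lfloor m/2\rfloor$ we have $\Delta_h\le2/m$. The claim follows from (11).

**Case $\lambda>1$.** Call $h$ *typical* for $S$ if $\Phi(p,q)\le H(L^*)+2\delta$. Atypical predictors contribute to (11) at most
$$(m+1)^2e^{-n(H(L^*)+2\delta)}/y_0=(m+1)^2e^{-n\delta}=O(\sqrt\delta).$$

For a typical $h$ we have $p<\frac12$ and $T(q)\le T(\ell^*)+2\delta$. Together with $q\ge\ell^*-2\delta$, this gives $q=\ell^*+O(\delta)$. Then (8) and Pinsker's inequality give $p=s^*+O(\sqrt\delta)$, where $s^*=s(\ell^*)\in(0,\frac12)$.

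The two ratios in $\Delta_h$ are therefore $\Lambda+O(\sqrt\delta)$ and $\Lambda^{-1}+O(\sqrt\delta)$, where
$$\Lambda=\Big(\frac{1-s^*}{s^*}\Big)^{1/\lambda}=\frac{\ell^*(1-s^*)}{s^*(1-\ell^*)}.$$
It follows that
$$\Delta_h=(\Lambda-1)\big[s^*(1-\ell^*)-(1-s^*)\ell^*/\Lambda\big]+O(\sqrt\delta).$$
The bracket vanishes, so typical predictors also contribute $O(\sqrt\delta)$ to (11). $\square$

### A.4 Upper Bounds in Theorem 3.2

For $\lambda<1$ the upper bound is Theorem 3.1. Let $\lambda\ge1$ and fix an instance. Set
$$F=\mathbb E_{\mathcal D^m}\ln Y,\qquad p_1=L^*-\sigma\tau+4/\sqrt m,\qquad A=\{g:L(g)\le L^*+m^{-1/2}\}.$$
Let $\beta=0$ if $\lambda>1$, and $\beta=2\operatorname{arsinh}\big(\sqrt{1-2\ell^*}/(2\sigma)\big)$ if $\lambda=1$.

**Step 1: the variance and drift of $\ln Y$.** The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states, in our notation, that $\operatorname{Var}\ln Y\le\frac m2\mathbb EX^2$. So under every $\mathcal D'$ covered by Lemma 5.2,
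$$\operatorname{Var}\ln Y\le m\kappa\le m.\tag{12}$$

Take $g\in A$ with $L(g)>p_1$, and let $E$ be the set of examples on which $g$ errs. For $\theta\in[p_1,L(g)]$ define
$$\mathcal D_\theta=\theta\,\mathcal D(\cdot\mid E)+(1-\theta)\,\mathcal D(\cdot\mid E^c),\qquad f(\theta)=\mathbb E_{\mathcal D_\theta^m}\ln Y.$$
Then $f(L(g))=F$, and $\mathcal D_\theta$ is within $\sigma\tau\le\delta$ of $\mathcal D$. Differentiating the product measure gives
$$f'(\theta)=m\,\mathbb E\big[X\mid\text{old example}\notin E,\ \text{new example}\in E\big].$$
The conditioning event and its reverse each have probability $\theta(1-\theta)$. Jensen's inequality on both events gives
$$2\theta(1-\theta)\big(\cosh(f'(\theta)/m)-1\big)\le\kappa.$$
Thus $|f'(\theta)|/m\le\beta+O(\delta^{1/4})$. Since $\delta^{1/4}m\tau=\sqrt m$, we obtain, uniformly in $g$,
$$f(p_1)\le F+\beta\sigma m\tau+O(\sqrt m).\tag{13}$$

**Step 2: one good predictor is lucky while $Y$ stays small.** For a large constant $C_1$, define
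$$\mathcal B=\{\ln Y\le F+\beta\sigma m\tau+C_1\sqrt m\},\qquad\pi_m=m^{-1/2}e^{\sqrt{\ln m}}.$$
We claim that every $g\in A$ satisfies
$$\Pr\nolimits_{\mathcal D^m}\big[\mathcal B,\ L_S(g)\le p_1+2/\sqrt m\big]\ge\pi_m.\tag{14}$$
If $L(g)\le p_1$, then (12) and Chebyshev's inequality show that this probability is at least $\frac12$.

Otherwise, write $L(g)-p_1=\sigma d/\sqrt m$, so that $0<d\le\sqrt{\ln m}-3/\sigma$. By (12), (13) and Chebyshev's inequality, the event $\mathcal B\cap\{|L_S(g)-p_1|\le2/\sqrt m\}$ has probability at least $\frac12$ under $\mathcal D_{p_1}^m$. On this event,
$$\begin{aligned}\ln\frac{d\mathcal D_{p_1}^m}{d\mathcal D^m}&=m\,\mathsf{kl}(p_1\Vert L(g))+m(p_1-L_S(g))\ln\frac{L(g)(1-p_1)}{p_1(1-L(g))}\\&\le\frac{d^2}2+\frac{2d}\sigma+o(1)\le\frac12\big(\sqrt{\ln m}-2\big)^2+o(1).\end{aligned}$$
The last step uses $\sigma\le\frac12$. Changing measure proves (14).

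**Step 3: many good predictors are lucky together.** Markov's inequality gives $Q^*(A)\ge m^{-1/2}$. Data processing gives $K\ge Q^*(A)\ln(1/\Pi(A))-\ln2$. Hence $\Pi(A)\ge e^{-(K+1)\sqrt m}$.

Let $U(S)\in[0,1]$ be the $\Pi(\cdot\mid A)$-measure of $\{g:L_S(g)\le p_1+2/\sqrt m\}$. Averaging (14) over $g$ gives $\mathbb E[U\mathbf 1_{\mathcal B}]\ge\pi_m$. So the event $\mathcal B'=\mathcal B\cap\{U\ge\pi_m/2\}$ has probability at least $\pi_m/2$. On $\mathcal B'$, for a constant $C_2$,
$$\ln Z\ge-nH(p_1)-C_2\sqrt m.$$
In particular $Z>M2^{-n}$ there, so domination applies.

**Step 4: two cases.** Put
$$F^*=-nH(p_1)-\beta\sigma m\tau-(C_1+C_2+1)\sqrt m.$$

*Suppose $F\le F^*$.* On $\mathcal B'$, domination and (6) give $\hat Q(G)\le MY/Z\le Me^{-\sqrt m}$. Hence $L(\hat Q)\le\ell^*-\delta/2$ there. Also, (10) and the tangent bound for $\ell_\lambda$ at $L^*$ give $\mathbb E(L(\hat Q)-\ell^*)_+=O(m^{-1/2})$. Therefore
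$$\mathbb EL(\hat Q)\le\ell^*+O(m^{-1/2})-\delta\pi_m/4.$$
Since $\delta\pi_m/\tau\to\infty$, this is stronger than the required bound.

*Suppose $F>F^*$.* Let $\zeta=|\ln Y-F|$. By (12), $\mathbb E\zeta\le\sqrt m$ and $\Pr[\zeta>n\delta/2]=O(\ln^4m/m)$. When $\zeta\le n\delta/2$ we have $Y\ge2y_0$, so (6) gives $Z\ge Y/(2m+2)$. By the definition of $\xi$, a draw $h\sim\hat Q$ then satisfies
$$T(L(h))\le-F^*/n+\big(\zeta+\xi_++\ln(2m+2)\big)/n.$$
Here
$$-F^*/n=H(L^*)-\big(H'(L^*)-\lambda\beta\big)\sigma\tau+O(m^{-1/2}).$$
For $z$ near $H(L^*)$ and all $x\ge0$, the inequality $T(q)\le z+x$ implies $q\le T^{-1}(z)+O(x)$. This follows from $T'(\ell^*)>0$ for small $x$, and from $q\le1$ otherwise. Taking expectations and expanding $T^{-1}$ gives
$$\mathbb EL(\hat Q)\le\ell^*-\frac{H'(L^*)-\lambda\beta}{T'(\ell^*)}\,\sigma\tau+O(m^{-1/2}).$$

For $\lambda>1$, the coefficient of $\tau$ is $\sigma\ell_\lambda'(L^*)$. For $\lambda=1$ it is $c_*$, because $T'(\ell^*)=1/(1-\ell^*)$ and $H'(L^*)=2\operatorname{arsinh}\frac{1-2L^*}{2\sigma}$.

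Finally, $c_*>0$ is equivalent to $1-2\ell^*<(1-2L^*)^2$, that is, to
$$(L^*)^{L^*}(1-L^*)^{1-L^*}<(L^*)^2+(1-L^*)^2.$$
This is the strict weighted AM–GM inequality. $\square$

## Appendix B: Lower Bounds

### B.1 The Basic Construction (Theorem 3.2 for $\lambda\ge1$)

Every label is $0$. An input has three independent coordinates: $x_0\sim\mathrm{Ber}(L^*)$, an index $i$ uniform on $\{1,\dots,m^3\}$, and $t$ uniform on $[0,1)$. Let $h_0(x)=x_0$. For $a\in[0,1)^{m^3}$, let
$$h_a^q(x)=\mathbf 1\{(t+a_i)\bmod1<q\}.$$
Each $h_a^q$ has error exactly $q$. Let $\Pi_q$ be the law of $h_a^q$ for uniform $a$, and take
$$\Pi=e^{-K}\delta_{h_0}+(1-e^{-K})\Pi_q.\tag{15}$$
With $Q^*=\delta_{h_0}$, this instance lies in $\mathcal M(L^*,K)$.

The sampled indices are distinct with probability at least $1-1/m$. On every such sample, $mL_S(h)\sim\mathrm{Bin}(m,q)$ under $h\sim\Pi_q$. Apply the Gibbs principle with the trial law $\mathrm{Bin}(m,p)$, use concavity of $\bar H$, and optimize over $p$. This gives
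$$\int w_h\,d\Pi_q(h)\ge e^{-nT(q)}.\tag{16}$$
For $q\le\ell^*$, it follows that domination applies on these samples.

Choose $q=\ell_\lambda(L^*-\sigma\tau-m^{-1/2})$. The Chernoff bound gives
$$\Pr[L_S(h_0)<L^*-\sigma\tau]\le e^{-m\,\mathsf{kl}(L^*-\sigma\tau\Vert L^*)}=O(m^{-1/2}).$$
Outside the two exceptional events, (16) and domination give $\hat Q(h_0)\le e^{-\Omega(\sqrt m)}$. Hence
$$W_m\ge q-O(m^{-1/2})=\ell^*-\sigma\ell_\lambda'(L^*)\tau-O(m^{-1/2}).\qquad\square$$

*Proof of Corollary 3.2.1.* Only the lower bound for fixed instances does not follow directly from Theorem 3.2. Fix $q\in(0,\ell^*)$. Give the input one independent index coordinate for every $m$, and mix the corresponding families $\Pi_q$ with weights $1/(m(m+1))$. The instance no longer depends on $m$, and (16) loses only a polynomial factor. Since $T(q)<H(L^*)$, we have $\hat Q(h_0)\to0$ in probability. The expected error therefore tends to $q$. $\square$

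### B.2 The Reserve Family (Theorem 3.2 for $\lambda<1$)

Fix $\epsilon\in(0,1)$. Choose $C\ge2$ with $(C-1)H'(L^*)/\lambda>\ln\frac{2e}{1-\ell^*}$, and set
$$q_0=\ell_\lambda(L^*-2\epsilon\tau),\qquad q_1=\ell_\lambda(L^*-C\tau),\qquad R=\lceil m\tau\rceil,\qquad k_1=m(L^*-\epsilon\tau/2).$$
Define $\rho$ by $(1-\rho)^R=1-q_1$, and let $N=\lceil R(1-\rho)^{-k_1}\rceil$.

Add independent $\mathrm{Ber}(\rho)$ features $\chi_1,\dots,\chi_N$ to the input of B.1. For $B\subseteq\{1,\dots,N\}$ with $|B|=R$, define
$$h_{B,a}(x)=\begin{cases}\max_{j\in B}\chi_j,&x_0=1,\\ h_a^{q_1}(x),&x_0=0.\end{cases}$$
These *reserve* predictors all have error $q_1$. Give $h_0$ prior mass $e^{-K}$. Split the remaining mass equally between $\Pi_{q_0}$ and the reserve family with uniform $(B,a)$. We work on the event that the sampled indices are distinct.

Let $k=mL_S(h_0)$ be the number of examples with $x_0=1$, and condition on which examples these are. Call a feature *silent* if it vanishes on all $k$ of them. The number of silent features is binomial with mean
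$$\mu(k)=N(1-\rho)^k=(1+o(1))\,R\,(1-q_1)^{(k-k_1)/R}.$$
So for some $c=c(\epsilon)>0$,
$$\mu(k)\ge(1+c)R\ \text{ if }k\le m(L^*-\epsilon\tau),\qquad\mu(k)\le(1-2c)R\ \text{ if }k\ge m(L^*-\epsilon\tau/4).$$

**The competitor almost never wins.** By Hoeffding's inequality, $k<m(L^*-\tau)$ has probability at most $m^{-2}$. If $k\ge m(L^*-\epsilon\tau)$, then (16) for $q_0$ gives $\hat Q(h_0)\le e^{-\Omega(R)}$.

In the remaining range, there are at least $R$ silent features with probability $1-e^{-\Omega(R)}$. The fraction of the reserve family that interpolates is then at least
$$\binom NR^{-1}(1-q_1)^{m-k}\ge(2e)^{-R}(1-q_1)^{m+k_1-k}\ge\Big(\frac{1-\ell^*}{2e}\Big)^Re^{-nH(L^*-C\tau)}.$$
Here we used $\binom NR\le(eN/R)^R$ and $k_1-k\le R$. Meanwhile $w_{h_0}\le e^{-nH(L^*-\tau)}$. By the choice of $C$, we again get $\hat Q(h_0)\le e^{-\Omega(R)}$. Altogether, $\mathbb E\,\hat Q(h_0)=O(1/m)$.

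**The reserve family is rarely used.** With probability $1-o(1)$, we have $k\ge m(L^*-\epsilon\tau/4)$. For such $k$, at most $(1-c)R$ features are silent with probability $1-o(1)$. Let
$$j_0=\big\lceil R\sqrt{\ln\ln m}/\ln m\big\rceil.$$

Fix a set $I$ of $j_0$ of the $k$ examples. The number of non-silent features that vanish on the other $k-j_0$ is binomial with mean $\mu(k)((1-\rho)^{-j_0}-1)=O(j_0)$. It reaches $cR$ with probability at most
$$\big(O(j_0/R)\big)^{cR}=e^{-\Omega(R\ln\ln m)}.$$
There are at most $m^{j_0}=e^{O(R\sqrt{\ln\ln m})}$ sets $I$. So with probability $1-o(1)$, for every $I$, fewer than $R$ features vanish on the other $k-j_0$ examples. Every reserve predictor then makes more than $j_0$ training errors.

We now use $\lambda<1$. By (7), concavity on $[j_0/m,\frac12]$, and the bound $\Phi\ge\ln2$ on $[\frac12,1]$,
$$n\min_{p\ge j_0/m}\Phi(p,q_1)\ge nT(q_1)+\big(\tfrac1\lambda-1\big)mH(j_0/m)-O(j_0)=nT(q_1)+\Omega\big(R\sqrt{\ln\ln m}\big).$$
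Thus the reserve predictors with more than $j_0$ errors have expected total weight at most $\exp\big(-nT(q_1)-\Omega(R\sqrt{\ln\ln m})\big)$. On the other hand, (16) for $q_0$ gives $Z\ge\exp(-nT(q_1)-O(R))$. By Markov's inequality and domination, the reserve family has expected posterior mass $o(1)$.

Combining the two parts,
$$W_m\ge q_0-o(q_0-q_1)-O(1/m)=\ell^*-\big(2\epsilon\,\ell_\lambda'(L^*)+o(1)\big)\tau.$$
Since $\epsilon$ was arbitrary, $W_m\ge\ell^*-o(\tau)$. $\square$

## Appendix C: Varying Regularization (Proof of Theorem 3.3)

In this appendix, constants depend only on $L^*$. We use (19), (20) and Lemma D.1 from Appendix D.

The profile and Bayesian posteriors have densities proportional to $e^{-mV(L_S(h))}$, with $V=\bar H/\lambda$ and $V=-\frac1m\ln v$ respectively. Both functions are concave and nondecreasing. For the second, this holds because (19) expresses $v$ as a Laplace transform. We claim that for $m\ge8/\gamma$,
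$$\frac{c_0}\lambda\le V'(p)\le C_0\Big(\frac1\lambda+\frac1m\Big)\qquad\text{for }p\in\Big[\frac{L^*}4,\frac12-\frac\gamma4\Big].\tag{17}$$

This is immediate for the profile posterior. For the Bayesian posterior, (19) shows that $V'(p)$ is the mean of a density in $b\ge0$ with logarithmic derivative
$$m\big((1+e^{\lambda b})^{-1}-p\big)-\tanh(b/2).$$
For $b\le\gamma/(2\lambda)$ this is at least $m\gamma/8-1\ge0$, so the mean is at least $\gamma/(4\lambda)$. For $b\ge\lambda^{-1}\ln(2/p)$ it is at most $-mp/2$, so the mean is at most $\lambda^{-1}\ln(2/p)+2/(mp)$. This proves (17).

### C.1 Upper Bound

We may assume that $\varepsilon$ is below a small constant. In particular $1\le\lambda\le m$. We work on the event $|r-L^*|\le\min\{L^*,\gamma\}/4$, whose complement has probability $O(1/m)$.

For fixed $h$, Hoeffding's inequality gives $\mathbb E\exp\big(m(L(h)-L_S(h))_+^2\big)\le2$. Define $p$, $q$ and $\zeta$ as follows.

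- For the profile and Bayesian posteriors, draw $h\sim\hat Q$. Set $p=L_S(h)$, $q=L(h)$ and $\zeta=m(q-p)_+^2-\ln\frac{d\hat Q}{d\Pi}(h)$. The Gibbs principle and concavity give $\ln\frac{d\hat Q}{d\Pi}(h)\le K+m(V(r)-V(p))$.
- For rule (1), a minimizer exists on our event by Lemma D.1. Set $p=L_S(\hat Q)$, $q=L(\hat Q)$, $V=\bar H/\lambda$ and $\zeta=\ln\int\exp\big(m(L(h)-L_S(h))_+^2\big)\,d\Pi$. Jensen's inequality and the Gibbs principle give $m(q-p)_+^2\le\mathsf{KL}(\hat Q\Vert\Pi)+\zeta$. Optimality gives $\mathsf{KL}(\hat Q\Vert\Pi)\le K+m(V(r)-V(p))$.

In all cases $\mathbb Eq=\mathbb EL(\hat Q)$, $\mathbb Ee^\zeta\le2$, and
$$(q-p)_+^2+V(p)-V(r)\le x:=(K+\zeta_+)/m.\tag{18}$$

If $p\ge r$, then (17) and monotonicity give $V(p)-V(r)\ge(c_0/\lambda)\min\{p-r,\gamma/2\}$. So (18) implies $q-r\le\sqrt x+O(\lambda x)$.

If $p<r$, then concavity gives $V(r)-V(p)\le\Gamma(r-p)$, where $\Gamma=(V(r)-V(0))/r$. We have $\Gamma=O(1/\lambda+\ln m/m)$, using (20) at $p=0$ and $p=1$ in the Bayesian case. So (18) implies
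$$q-r\le\sqrt{x+\Gamma(r-p)}-(r-p)\le\sqrt x+\Gamma/4.$$

Taking expectations,
$$\mathbb EL(\hat Q)-L^*=O\Big(\sqrt{\frac Km}+\frac{\lambda K}m+\frac1\lambda+\frac{\ln m}m\Big).$$
This is $O(\varepsilon)$, because $\ln m/m\le\sqrt{K/m}\le\frac12(1/\lambda+\lambda K/m)$. $\square$

### C.2 Lower Bound

Use the instance (15) with $q=L^*+c_1\varepsilon$, where $c_1\le\gamma/4$ is chosen below. For $m\ge m_0$, with probability at least $\frac13$, the indices are distinct and $r=L_S(h_0)\in[L^*,L^*+\gamma/4]$. We show that on this event the bad family has posterior mass at least $\frac13$.

Put $\phi(b)=-\ln(1-q+qe^{-b})$. For the profile and Bayesian posteriors, take $b=V'(r)$. Since $V(p)\le V(r)+b(p-r)$, the posterior odds of the bad family against $h_0$ are at least
$$(e^K-1)\exp\big(-m(\phi(b)-br)\big).$$

For rule (1), Lemma D.1 applies with $Q=\Pi$, and optimality gives $L_S(\hat Q)\le L_S(\Pi)\le L^*+\gamma/4$. If $L_S(\hat Q)<L^*/4$, then $\hat Q(h_0)<\frac14$ and we are done. Otherwise the same expression gives the odds, with $b=H'(L_S(\hat Q))/\lambda$. In every remaining case, $b$ obeys the bounds in (17).

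On $[0,1]$ we have $\phi''\le-\sigma^2/e$, and $\phi(b)/b$ is nonincreasing on $(0,\infty)$. Hence $\phi(b)\le bq-\frac{\sigma^2}6b(b\wedge1)$. Also $\varepsilon\le(1\wedge\frac1\lambda)+(1\wedge\frac{\lambda K}m)$. For small enough $c_1$, the bounds in (17) give
$$m(\phi(b)-br)\le mb\Big(c_1\varepsilon-\frac{\sigma^2}6(b\wedge1)\Big)\le c_1mb\Big(1\wedge\frac{\lambda K}m\Big)\le c_1C_0(K+1)\le K.$$
The odds are therefore at least $1-e^{-K}\ge\frac12$. Every predictor in the instance has error at least $L^*$, so $W_m\ge L^*+c_1\varepsilon/9$. $\square$

## Appendix D: Comparing the Posteriors (Proof of Theorem 4.1)

The claim is immediate for the profile posterior. For $b\in[0,\infty]$, put
$$\psi_b(p)=bp+\lambda^{-1}\ln(1+e^{-\lambda b}),$$
with the convention $\psi_\infty(0)=0$. Then $\min_b\psi_b(p)=\bar H(p)/\lambda$, attained at $b_p=\bar H'(p)/\lambda$.

**The PAC-Bayes rule.** Let
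$$J(Q)=n\bar H(L_S(Q))+\mathsf{KL}(Q\Vert\Pi),\qquad Z^{\max}=\max_{b\in[0,\infty]}\int e^{-m\psi_b(L_S(h))}\,d\Pi(h).$$
The maximum exists by continuity. The next lemma is the Gibbs form of ZOS (their Theorem 4.1), together with its normalization.

**Lemma D.1.** We have $\min_QJ(Q)=-\ln Z^{\max}$. If some $Q$ has $J(Q)<n\ln2$, then (1) has a minimizer. Every minimizer then has density $e^{-m\psi_b(L_S(h))}/Z^{\max}$, with $b=H'(L_S(\hat Q))/\lambda$.

*Proof.* We have $J(Q)=\min_b\{m\psi_b(L_S(Q))+\mathsf{KL}(Q\Vert\Pi)\}$, and $\psi_b$ is affine. Exchanging the two minima and applying the Gibbs principle gives the first claim.

Every $Q$ with $L_S(Q)\ge\frac12$ has $J(Q)\ge n\ln2$. So under the hypothesis, the minimizers of (1) are exactly those of $J$. Such a minimizer $\hat Q$ also minimizes the affine objective for $b=b_{L_S(\hat Q)}$, with value $-\ln Z^{\max}$. This identifies its density. $\square$

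Since $L_S(h)$ takes at most $m+1$ values,
$$Z\le\sum_{j=0}^m\int e^{-m\psi_{b_{j/m}}(L_S(h))}\,d\Pi(h)\le(m+1)Z^{\max}.$$
If $Z>(m+1)2^{-n}$, then $\min J<n\ln2$. Lemma D.1 then gives $d\hat Q/d\Pi\le w_h/Z^{\max}\le(m+1)w_h/Z$.

**The Bayesian posterior.** Substituting $\eta=1/(1+e^b)$ in (3) gives
$$v(p)=\int_0^\infty e^{-m\psi_b(p)}\frac{e^{-b}}{(1+e^{-b})^2}\,db.\tag{19}$$
For $p\ge1/m$ let $b'=b_p$, and for $p=0$ let $b'=(\ln m)/\lambda$. In both cases $b'\le(\ln m)/\lambda$ and $m\psi_{b'}(p)\le n\bar H(p)+1/\lambda$.

Since $|\partial_b\psi_b|\le1$, integrating over $b\ge b'$ gives the lower bound in
$$\frac{(em)^{-1/\lambda}}{4(m+1)}\,e^{-n\bar H(p)}\le v(p)\le\frac12\,e^{-n\bar H(p)},\qquad p\in\{0,\tfrac1m,\dots,1\}.\tag{20}$$
The upper bound follows from $\psi_b\ge\bar H/\lambda$. Normalizing gives $d\hat Q^{\rm Bayes}_\lambda/d\Pi\le2(m+1)(em)^{1/\lambda}\,w_h/Z$. $\square$
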